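\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\e}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The ballistic limit of the Hermite method for the semiconductor Boltzmann equation and its effective potential barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask what the Gauss--Hermite velocity discretization, on which asymptotic-preserving schemes and neural networks for the semiconductor Boltzmann equation are built, computes when the Knudsen number $\e$ is large. For stationary flow through a slab, the answer depends on the parity of the number $N$ of nodes. As $\e\to\infty$, an even $N$ makes every potential barrier invisible, and an odd $N$ turns every non-constant potential into an insulator. We then find the transition to the correct physics. If $N,\e\to\infty$ and $\log\e/\sqrt{2N}\to\gamma$, the method transmits exactly the particles above an effective barrier, whose height is determined from $\gamma$ by an explicit elliptic integral. For even $N$ this formula assumes that no well lies between the higher contact and the summit. For every potential with a barrier, we prove that the computed current converges uniformly on $0<\e\le K_N$ if and only if $\log^2K_N=o(N)$.
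\end{abstract}

\section{Introduction}

Kinetic models describe charge transport between two extremes. When collisions are frequent, electrons obey a drift-diffusion equation. When collisions are rare, electrons move ballistically, and the current is carried by those with enough energy to pass the highest potential barrier. The Knudsen number $\e$ locates a device between these regimes, and one would like a single numerical method to serve in both.

A standard discretization of the semiconductor Boltzmann equation writes the distribution as a Maxwellian times a polynomial in the velocity, and imposes the equation at $N$ Gauss--Hermite nodes. It is used in the asymptotic-preserving (AP) scheme of Jin and Pareschi \cite{JP}. Liu, Wang, Zhu and Zhu \cite{LWZZ} build it, with $N=8$, into the loss function of their asymptotic-preserving neural networks (APNNs). They aim at uniform performance across regimes, and test forward and inverse problems with inflow boundaries and a localized potential for $10^{-8}\le\e\le1$. It is natural to ask about the other half of the range. \emph{Does the method preserve the ballistic limit, and if not, how many nodes does it need in order to see a barrier?}

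The existing theory concerns bounded Knudsen numbers. Convergence of moment methods and their diffusion limit were studied by Schmeiser and Zwirchmayr \cite{SZ}, and on bounded domains by Ringhofer, Schmeiser and Zwirchmayr \cite{RSZ}. Sarna, Giesselmann and Torrilhon \cite{SGT} obtained rates for boundary value problems without a force. On the ballistic side, the closest work we know is that of Nekovee et al.\ \cite{NGBS}, who found numerically that extended moment systems fail to describe ballistic electrons in a short diode. A related pathology is known for the stationary Wigner equation with inflow data, where a symmetric potential can force a symmetric solution \cite{TGR,LLS}.

In this work, we answer the question for the stationary problem. For fixed $N$ the ballistic limit is wrong, in opposite directions for the two parities (Theorem \ref{T1}). Our main result (Theorem \ref{T2}) identifies the joint limit $N,\e\to\infty$. The method then behaves like exact collisionless transport over a barrier \emph{of the wrong height}, too low for even $N$ and too high for odd $N$, and we compute this height. It follows that $N\gg\log^2\e$ nodes are necessary and sufficient (Theorem \ref{T3}). We are not aware of an earlier threshold or transition law of this kind.

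The proof uses even--odd variational principles, which go back to Vladimirov \cite{V} (see also \cite{ES}), to reduce the question to one about weighted polynomials that are bounded on one interval and exponentially small on another. We treat that question with classical tools, namely weighted potential theory \cite{ST} and H\"ormander's $\bar\partial$ estimate \cite{H}. Similar elliptic integrals govern the concentration of band-limited functions \cite{Sl}.

Section \ref{S2} sets up the model and its discretization. Section \ref{S3} gives the variational principles and the link with the APNN loss. The theorems are stated and proved in Section \ref{S4}. Section \ref{S5} contains explicit examples and a consequence for the inverse problem, and the last section lists what remains open.

\section{The model and the Hermite method}\label{S2}

\noindent\textbf{The stationary equation.}
For $0<x<1$ and $v\in\mathbb R$, let
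\begin{equation}\label{Boltz}
v\partial_xf+\phi'\partial_vf=\frac1\e\int_{\mathbb R}\sigma(v,w)\big(M(v)f(x,w)-M(w)f(x,v)\big)\,dw,
\qquad M(v)=\frac{e^{-v^2}}{\sqrt\pi},
\end{equation}
with inflow data $\rho_LM$ at $x=0$ and $\rho_RM$ at $x=1$. Throughout, $\phi\in C^2([0,1])$ is non-constant, and $\sigma$ is continuous with
\[
0<\sigma_0\le\sigma(v,w)=\sigma(w,v)=\sigma(-v,-w)\le\sigma_1 .
\]
The potential energy, the total energy and the transport operator are
\[
U=2(\phi(0)-\phi),\qquad H=v^2+U(x),\qquad X=v\partial_x-\tfrac12U'\partial_v ,
\]
so that $XH=0$. After a reflection of the slab we may assume $U(1)\le U(0)=0$. We set
\[
B=\max U\ge0,\qquad m=\min U<B .
\]

\noindent\textbf{The conductance.}
Write $f=e^{-U}M\,(c_1+(c_0-c_1)u)$ with $c_0=\rho_L$ and $c_1=e^{U(1)}\rho_R$. Then \eqref{Boltz} reduces to
\begin{equation}\label{exact}
\e Xu+\mathcal Lu=0,\qquad u(0,v)=1\ \ (v>0),\qquad u(1,v)=0\ \ (v<0),
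\end{equation}
where $\mathcal Lu(v)=\int\sigma(v,w)(u(v)-u(w))M(w)\,dw$. This problem has a unique solution (Lemma \ref{L4} in the Appendix). The current is $\int vf\,dv=(c_0-c_1)J(\e)$, where
\[
J(\e)=e^{-U}\int vuM\,dv
\]
is the conductance. Without collisions, exactly the particles with $H>B$ cross the slab, which gives the thermionic value $e^{-B}/(2\sqrt\pi)$.

\subsection{The Hermite method}

Let $N\ge2$, let $v_i,w_i$ be the $N$ Gauss nodes and weights for $M\,dv$, and put $\av p=\sum_iw_ip(v_i)$. The rule is exact up to degree $2N-1$. It converges for almost everywhere continuous functions of polynomial growth. We also use the following bounds, checked in the Appendix:
\begin{equation}\label{nodes}
N^{-1/2}\le|v_i|\le\sqrt{2N}\quad\text{if }v_i\ne0,\qquad \av{e^{v^2}}\le e^2\sqrt N .
\end{equation}

Let $\mathcal P_N$ be the space of polynomials in $v$ of degree less than $N$ with coefficients in $C^1([0,1])$. The method of \cite{JP,LWZZ} seeks $u\in\mathcal P_N$ such that
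\begin{equation}\label{scheme}
\e Xu+Lu=0\ \text{ at all nodes},\qquad u(0,v_i)=1\ \ (v_i>0),\qquad u(1,v_i)=0\ \ (v_i<0),
\end{equation}
where $Lu(v)=\sum_kw_k\sigma(v,v_k)(u(v)-u(v_k))$. Its conductance is $J_N(\e)=e^{-U}\av{vu}$.

On nodal values, $L$ is symmetric for $\av\cdot$, preserves parity and annihilates constants. On functions of mean zero, $\sigma_0\le L\le\sigma_1$. We write
\[
(p,q)=\int_0^1e^{-U}\av{pq}\,dx,\qquad |p|_x^2=e^{-U(x)}\av{|v|\,p(x,\cdot)^2}.
\]
For $p,q\in\mathcal P_N$, exactness of the quadrature gives Green's identity
\begin{equation}\label{green}
e^{-U}\av{pXq+qXp}=\partial_x\big(e^{-U}\av{vpq}\big).
\end{equation}
Taking $p=u$ and $q=1$ shows that $J_N$ does not depend on $x$.

\section{Variational approaches}\label{S3}

\subsection{Two variational principles}

For even $p\in\mathcal P_N$, and for odd $q\in\mathcal P_N$ whose flux $\Phi(q)=e^{-U}\av{vq}$ is constant in $x$, define
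\begin{align*}
\mathcal D(p)&=\e(L^{-1}Xp,Xp)+\e^{-1}(Lp,p)+|1-p|_0^2+|p|_1^2,\\
\mathcal T(q)&=\e(L^{-1}Xq,Xq)+\e^{-1}(Lq,q)+|q|_0^2+|q|_1^2 .
\end{align*}
These make sense because $\av{Xp}=0$ by parity and $\av{Xq}=0$ by \eqref{green}.

\begin{lemma}\label{L1}
Problem \eqref{scheme} has a unique solution. Its even and odd parts $r,j$ satisfy
\begin{equation}\label{energy}
J_N=\e^{-1}(Lr,r)+\e^{-1}(Lj,j)+|j|_0^2+|j|_1^2\le1 .
\end{equation}
For all $p$ and $q\neq0$ as above,
\begin{equation}\label{var}
\Phi(q)^2/\mathcal T(q)\le J_N\le\mathcal D(p).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
If $N$ is odd, the equation at $v=0$ determines $u(x,0)$ from the other nodal values. Indeed, $\partial_vu(x,0)$ involves only the odd part, and $u(x,0)$ has a positive coefficient in $Lu(x,0)$. For both parities we thus have a linear system of ODEs with as many boundary conditions as unknowns, so it suffices to prove uniqueness. With zero inflow, \eqref{green} gives
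\begin{equation}\label{hom}
\tfrac12\big(|u|_0^2+|u|_1^2\big)+\e^{-1}(Lu,u)=0 .
\end{equation}
Hence $u$ is independent of $v$, then of $x$ by the equation, and $u=0$.

At the nodes, $\e Xr=-Lj$ and $\e Xj=-Lr$. At the non-zero nodes,
\begin{equation}\label{bc}
r+\sgn(v)j=1\quad(x=0),\qquad r-\sgn(v)j=0\quad(x=1).
\end{equation}
It follows that $\mathcal D(r)$ and $\mathcal T(j)$ both equal the sum in \eqref{energy}. By \eqref{green} and \eqref{bc}, the bilinear form of $\mathcal T$ satisfies
\[
\mathcal T(j,q)=-(r,Xq)-(Xr,q)+\sum_{x=0,1}e^{-U}\av{|v|jq}=\Phi(q).
\]
Thus $\mathcal T(j)=J_N$, and the Cauchy--Schwarz inequality gives the lower bound in \eqref{var}. Half the derivative of $\mathcal D$ at $r$ in an even direction $p$ is
\[
-(j,Xp)-(Xj,p)+\big[e^{-U}\av{vjp}\big]_0^1=0 .
\]
So $r$ minimizes $\mathcal D$, which gives the upper bound. Finally, $\mathcal D(0)=\av{|v|}\le1$. \qed

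\subsection{The APNN loss}

The APNNs of \cite{LWZZ} write $f=\rho M+\e g$. They penalize a macroscopic residual $R_1$, a microscopic residual $R_2$ and the boundary mismatch, with $v$ sampled at the nodes. Consider the stationary form of this loss, with exact integration in $x$. Then $\e MR_1+R_2$ is the residual of the collocated equation. By Lemma \ref{L1} and continuous dependence for linear boundary value problems, any sequence of networks whose loss tends to zero, at fixed $N$ and $\e$, converges at the nodes to the distribution given by \eqref{scheme}. The errors found below therefore cannot be removed by better training.

\section{Analysis results}\label{S4}

\subsection{Preliminaries}

Constants $c,C>0$ are independent of $N$ and $\e$ unless a subscript says otherwise. For $H>U(x)$ we write
\[
p[x,H]=p\big(x,\sqrt{H-U(x)}\big),\qquad\text{so that}\qquad
\partial_x\,p[x,H]=\frac{(Xp)[x,H]}{\sqrt{H-U(x)}} .
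\]
For $x\in\{0,1\}$, define measures on the energy axis by
\[
\int F\,d\beta_x=e^{-U(x)}\av{|v|F(v^2+U(x))},\qquad d\beta=\pi^{-1/2}e^{-H}dH .
\]
As $N\to\infty$, $\beta_x$ converges to $\beta$ restricted to $(U(x),\infty)$. Also,
\[
J_N=\int j[x,\cdot]\,d\beta_x,\qquad |j|_x^2=\int j[x,\cdot]^2\,d\beta_x .
\]

The parity of $N$ enters through one observation. Let $u^\flat=r$ for even $N$ and $u^\flat=j$ for odd $N$. Then $u^\flat$ has degree at most $N-2$, so the polynomial $Xu^\flat$ is determined by its nodal values. This component is therefore almost conserved along the \emph{true} trajectories. To measure this, put
\[
\Delta(H)=\int_{\{x:\,U(x)<H\}}\big|\partial_x\,u^\flat[x,H]\big|\,dx .
\]

\begin{lemma}\label{L2}
\begin{itemize}
\item[(a)] For $T\ge B+1$, $\displaystyle\int_m^T\Delta(H)e^{-H/2}dH\le CT^{1/4}(J_N/\e)^{1/2}$.
\item[(b)] If $H>B$, then $|u^\flat[x,H]-u^\flat[y,H]|\le\Delta(H)$ for all $x,y$. If $N$ is odd and $U(x)<H<B$, then $|j[x,H]|\le\Delta(H)$.
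\item[(c)] For $x\in\{0,1\}$, $\displaystyle\int_{U(x)}^{3N}|u^\flat[x,H]|e^{-H/2}dH\le CN$.
\item[(d)] For $x\in\{0,1\}$ and $\chi\in C_c^\infty(U(x),\infty)$, we have $\int\chi\,u^\flat[x,\cdot]\,d(\beta_x-\beta)\to0$ as $N\to\infty$, uniformly in $\e$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
The quadrature is exact for $(Xu^\flat)^2$, so \eqref{energy} yields
\[
\iint|Xu^\flat|^2e^{-H}\,dv\,dx=\sqrt\pi\,(Xu^\flat,Xu^\flat)\le\sqrt\pi\,\sigma_1J_N/\e .
\]
The integral in (a) equals $2\iint_{v>0,\,H<T}|Xu^\flat|e^{-H/2}\,dv\,dx$, and Cauchy--Schwarz proves (a).

The first claim in (b) is immediate. For the second, integrate from $x$ to the nearest point $y$ with $U(y)=H$. There $j(y,0)=0$, since $j$ is odd.

For even $N$ no node is zero, and for odd $N$ the function $u^\flat$ vanishes at the zero node. Hence, by \eqref{nodes}, \eqref{energy} and \eqref{bc},
\begin{equation}\label{trace}
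\int u^\flat(x,v)^2M\,dv=\av{u^\flat(x,\cdot)^2}\le C\sqrt N\,|u^\flat|_x^2\le C\sqrt N,\qquad x\in\{0,1\}.
\end{equation}
Since $dH=2v\,dv$, Cauchy--Schwarz gives (c).

The quantity in (d) is the quadrature error for $ku^\flat$, where
\[
k(v)=2e^{-U(x)}v\,\chi(v^2+U(x))\one_{v>0}\in C_c^\infty(\mathbb R).
\]
The Hermite coefficients of $k$ decay faster than every power, and the Hermite functions are uniformly bounded. So the partial sum $k_N$ of degree $N-1$ satisfies $|k-k_N|\le CN^{-1}e^{v^2/2}$ and $\|k-k_N\|_{L^2(M)}\le CN^{-1}$. The rule is exact for $k_Nu^\flat$. By \eqref{nodes} and \eqref{trace}, the remainder contributes $O(N^{-1/2})$. \qed

\medskip
The transition will be governed by the elliptic integral
\begin{equation}\label{kappa}
\kappa(a,b)=\int_{\min(a,b)}^{\max(a,b)}\sqrt{\frac{|s-a|}{s\,|s-b|}}\;ds,\qquad a\ge0,\ b>0 .
\end{equation}
It is continuous in $(a,b)$. As a function of $a$, it decreases strictly from $2\sqrt b$ to $0$ on $[0,b]$, and increases strictly from $0$ to $\infty$ on $[b,\infty)$. For distinct $a,b>0$, define three intervals by
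\[
(I_a,I_b,G)=\begin{cases}\big((0,a),\ [b,\infty),\ (a,\infty)\big)&\text{if }a<b,\\[2pt]
\big((a,\infty),\ [0,b],\ [0,a)\big)&\text{if }a>b.\end{cases}
\]
The next lemma says that smallness of order $e^{-\kappa\sqrt n}$ on $I_b$ spreads exactly as far as the point $a$.

\begin{lemma}\label{L3}
Fix distinct $a,b>0$. There are numbers $d_n=(\kappa(a,b)+o(1))\sqrt n$ with the following properties.
\begin{itemize}
\item[(a)] Let $P_n$ be polynomials of degree at most $n$ such that, for some fixed $k$,
\[
\int_0^{5n}|P_n|e^{-s/2}ds\le Cn^k,\qquad \int_{I_b\cap[0,5n]}|P_n|e^{-s/2}ds\le Cn^ke^{-d_n}.
\]
Then $P_n\to0$ locally uniformly on $G$.
\item[(b)] For every real $\chi\in C_c^\infty(I_a)$ and all large $n$, there is a real polynomial $P_n$ of degree at most $n$ with
\[
|P_n-\chi|\le Cn^{-3}e^{s/2}\ \text{ on }[0,5n],\qquad |P_n|\le Cn^{-3}e^{s/2-d_n}\ \text{ on }I_b\cap[0,5n].
\]
\end{itemize}
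\end{lemma}

\noindent\textbf{Proof.}
\emph{The weight.} Let $n$ be large, $R=4n+b-a$, and $\Sigma=[0,\min(a,b)]\cup[\max(a,b),R]$. For $z=s+iy$ with $y\ge0$, use principal square roots to define
\[
\omega(z)=\frac{\sqrt{z-a}\,\sqrt{z-R}}{\sqrt z\,\sqrt{z-b}},\qquad
\psi(z)=\frac12\operatorname{Re}\Big(z-\int_a^z\omega\Big),
\]
and extend $\psi$ by $\psi(\bar z)=\psi(z)$. On the real axis, $\omega=i|\omega|$ on $\Sigma$, $\omega=\sgn(b-a)|\omega|$ between $a$ and $b$, and $\omega=|\omega|$ elsewhere. For $y>0$ we have $\partial_y\psi=\frac12\operatorname{Im}\omega$. Hence $\psi$ is continuous and subharmonic on $\mathbb C$, and harmonic off $\Sigma$. Since $\omega=1-2n/z+O_n(z^{-2})$,
\begin{equation}\label{growth}
\psi(z)=n\log|z|+O_n(1)\qquad(z\to\infty).
\end{equation}
The bound $|\omega|\le C\sqrt n\,(1+|z|^{-1/2}+|z-b|^{-1/2})$ gives
\begin{equation}\label{osc}
|\psi(z)-\psi(z')|\le C\qquad\text{if }|z-z'|\le1/n .
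\end{equation}

For $s\geq 0$ let $h(s)=s/2-\psi(s)=\frac12\operatorname{Re}\int_a^s\omega$, and put $d_n=h(b)$. Because $\sqrt{R-s}\sim2\sqrt n$ for bounded $s$, we have $d_n/\sqrt n\to\kappa(a,b)$. The signs of $\omega$ show that:
\begin{itemize}
\item $h=0$ on the component of $\Sigma$ containing $a$, and $h=d_n$ on the component containing $b$;
\item $h\ge0$ on $[0,\infty)$, and $h\ge d_n$ on $I_b$;
\item $h\ge c\sqrt n$ on each fixed compact subset of $G$.
\end{itemize}

\emph{Part (a).} The function $\log|P_n|-\psi$ is subharmonic off $\Sigma$, and bounded above at infinity by \eqref{growth}. So $|P_n|e^{-\psi}$ attains its supremum over $\mathbb C$ at some $s_0\in\Sigma$. By \eqref{osc}, $|P_n|\le C|P_n(s_0)|$ on the disc of radius $1/n$ about $s_0$. Cauchy's estimate then gives $|P_n|\ge\frac12|P_n(s_0)|$ within distance $c/n$ of $s_0$. Therefore
\[
\sup_{\mathbb C}|P_n|e^{-\psi}\le Cn\int_\Sigma|P_n|e^{-s/2+h(s)}\,ds\le Cn^{k+1}.
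\]
Thus $|P_n(s)|\le Cn^{k+1}e^{s/2-h(s)}$, which proves (a).

\emph{Part (b).} Near $\operatorname{supp}\chi$, in $y\ge0$, the function $\omega/\sqrt n$ converges uniformly to a limit whose imaginary part is positive for $y=0$. So there is $\delta>0$ such that
\[
\psi(s+iy)\ge c\sqrt n\,|y|\qquad\text{for }s\in\operatorname{supp}\chi,\ |y|\le\delta .
\]
Take $\zeta\in C_c^\infty(-\delta,\delta)$ equal to $1$ near $0$, and set
\[
\tilde\chi(s+iy)=\zeta(y)\sum_{l=0}^{12}\chi^{(l)}(s)\frac{(iy)^l}{l!}.
\]
Then $|\bar\partial\tilde\chi|\le C|y|^{12}$, and so $\int_{\mathbb C}|\bar\partial\tilde\chi|^2e^{-2\psi}\le Cn^{-12}$.

H\"ormander's theorem \cite[Theorem 4.4.2]{H} states that, for subharmonic $\varphi$ on $\mathbb C$ and $g\in L^2(e^{-\varphi})$, the equation $\bar\partial F=g$ has a solution with
\[
\int_{\mathbb C}|F|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-\varphi}.
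\]
Apply it with $\varphi=2\psi$ and $g=\bar\partial\tilde\chi$. The function $P_n=\tilde\chi-F$ is entire. By \eqref{growth}, $|P_n|^2|z|^{-2n-4}$ is integrable at infinity, so $P_n$ is a polynomial of degree at most $n$.

Let $D_s$ be the disc of radius $1/n$ about $s\in[0,5n]$. The Cauchy--Pompeiu formula, averaged over radii, and \eqref{osc} give
\[
|F(s)|\le Cn\|F\|_{L^2(D_s)}+Cn^{-1}\sup_{D_s}|g|\le Cn(1+s^2)\,n^{-6}e^{\psi(s)}\le Cn^{-3}e^{s/2-h(s)}.
\]
Here we used that $\sup_{D_s}|g|\le Cn^{-12}$, and that this supremum vanishes unless $s$ is close to $\operatorname{supp}\chi$, where $\psi(s)\ge0$. Taking the real parts of the coefficients of $P_n$ proves (b). \qed

\subsection{The ballistic limit with a fixed number of nodes}

\begin{theorem}\label{T1}
Fix $N\ge2$.
\begin{itemize}
\item[(i)] If $N$ is even, $J_N(\e)$ has a positive limit as $\e\to\infty$, which depends only on $N$ and $U(1)$. If $U(1)=0$, then $u(1,v_i)\to1$ for every $v_i>0$. In this case all particles are transmitted, however large $B$ is.
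\item[(ii)] If $N$ is odd, then $c/\e\le J_N(\e)\le C_N/\e$ for $\e\ge1$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof.}
(i) Let $\mathsf V=\operatorname{diag}(v_i)$, which is invertible, and let $\mathsf D$ be the differentiation matrix at the nodes. The vector $\mathbf u$ of nodal values solves
\[
\mathbf u'=\tfrac12U'\,\mathsf V^{-1}\mathsf D\,\mathbf u-\e^{-1}\mathsf V^{-1}L\,\mathbf u .
\]
The boundary value problem is still uniquely solvable when $\e^{-1}=0$, since \eqref{hom} then forces $\mathbf u(0)=0$. Its solution is therefore continuous in $\e^{-1}\in[0,\infty)$. At $\e^{-1}=0$,
\[
\mathbf u(1)=\exp\big(\tfrac12U(1)\,\mathsf V^{-1}\mathsf D\big)\,\mathbf u(0),
\]
so the boundary values depend only on $N$ and $U(1)$. If $U(1)=0$, then $\mathbf u(1)=\mathbf u(0)$. If the limit of $J_N$ were zero, \eqref{energy} and \eqref{bc} would give $u(0,\cdot)=1$ and $u(1,\cdot)=0$. This is impossible because $\mathsf D$ annihilates constants.

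(ii) Choose $x_m$ with $U(x_m)=m$. All norms on odd polynomials of degree less than $N$ are equivalent. By Lemma \ref{L2}(a,b),
\[
J_N=e^{-m}\av{v\,j(x_m,\cdot)}\le C_N\int_m^B|j[x_m,H]|\,dH\le C_N(J_N/\e)^{1/2}.
\]
This is the upper bound. The lower bound follows from \eqref{var} with $q=2e^Uv$. \qed

\subsection{Convergence to an effective barrier}

For even $N$ we shall use the following condition on the potential:
\begin{equation}\tag{S}
\text{there is }x_*\text{ with }U(x_*)=B\text{ and }U\ge0\text{ on }[0,x_*].
\end{equation}
It holds for every single-humped potential, with any bias. It also holds whenever $B=0$.

\begin{theorem}\label{T2}
Let $N\to\infty$ along integers of one parity, and let $\e\to\infty$ with
\[
\frac{\log\e}{\sqrt{2N}}\to\gamma\in[0,\infty].
\]
Define the effective barrier $A$ as follows.
\begin{itemize}
\item If $\gamma=0$, let $A=B$.
\item If $\gamma>0$ and $N$ is even, assume \textup{(S)}. Let $A=0$ if $\gamma\ge2\sqrt B$. Otherwise let $A\in(0,B)$ solve $\kappa(A,B)=\gamma$.
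\item If $\gamma>0$ and $N$ is odd, let $A>B$ solve $\kappa(A-m,B-m)=\gamma$, with $A=\infty$ if $\gamma=\infty$.
\end{itemize}
Then
\[
J_N(\e)\longrightarrow J_*:=\frac{e^{-A}}{2\sqrt\pi}.
\]
Moreover, the energies above $A$ are transmitted and the others are reflected:
\begin{equation}\label{profile}
\sum_{v_i>0}w_iv_i\Big(\big|u(1,v_i)-\one_{v_i^2+U(1)>A}\big|^2+\big|u(0,-v_i)-\one_{v_i^2\le A}\big|^2\Big)\longrightarrow0 .
\end{equation}
For even $N$, the inequality $\liminf J_N\ge J_*$ holds without \textup{(S)}.
\end{theorem}

\noindent\textbf{Proof.}
Note that $\beta((A,\infty))=2J_*$. Put
\[
\Gamma=\sum_{x=0,1}\int_{H>A}j[x,\cdot]\,d\beta_x,\qquad
Y=\sum_{x=0,1}\int\big(j[x,\cdot]-\tfrac12\one_{H>A}\big)^2d\beta_x .
\]
Expanding the square and using \eqref{energy}, we get
\begin{equation}\label{Y}
0\le Y\le J_N-\Gamma+J_*+o(1).
\end{equation}
We shall show that
\begin{align}
\Gamma&=2J_*+o(1),&\limsup J_N&\le J_*&&(N\text{ even}),\label{even}\\
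\Gamma&=2J_N+o(1),&\liminf J_N&\ge J_*&&(N\text{ odd}).\label{odd}
\end{align}
In either case \eqref{Y} then gives $J_N\to J_*$ and $Y\to0$. The latter implies \eqref{profile}, because \eqref{bc} gives $u(1,v_i)=2j(1,v_i)$ and $u(0,-v_i)=1-2j(0,v_i)$ for $v_i>0$.

We always apply Lemma \ref{L3} with $n=N/2+O(1)$. Consequently,
\begin{equation}\label{compare}
\e\,e^{-2d_n}\to\infty\ \text{ if }\kappa<\gamma,\qquad \e\,e^{-2d_n}\to0\ \text{ if }\kappa>\gamma .
\end{equation}
For large $N$ we also have $5n\le3N$, and $0\le H-m\le5n$ at every node and every $x$.

\medskip\noindent\emph{Step 1: the limit of $\Gamma$ for even $N$.}
The function $P(H)=r[0,H]-r[1,H]$ is a polynomial of degree at most $n=(N-2)/2$. We claim that $P\to0$ in $L^1_{\rm loc}(A,\infty)$. If $A=B$, this follows from Lemma \ref{L2}(a,b) with $T$ fixed. If $A<B$, take any $a\in(A,B)$, so that $\kappa(a,B)<\gamma$. Lemma \ref{L2}(a--c) gives
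\[
\int_0^{5n}|P|e^{-H/2}dH\le CN,\qquad \int_B^{5n}|P|e^{-H/2}dH\le CN\e^{-1/2}.
\]
By \eqref{compare} and Lemma \ref{L3}(a), $P\to0$ locally uniformly on $(a,\infty)$. This proves the claim.

For $\chi\in C_c^\infty(A,\infty)$, \eqref{bc} and Lemma \ref{L2}(d) now give
\[
\sum_{x=0,1}\int\chi\,j[x,\cdot]\,d\beta_x=\int\chi\,(1-P)\,d\beta+o(1)=\int\chi\,d\beta+o(1).
\]
Since $|j|_x\le1$, the left side differs from $\Gamma$ by at most $2\|\chi-\one_{H>A}\|_{L^2(\beta)}+o(1)$. Hence $\Gamma\to2J_*$. We have not used (S), so \eqref{Y} also proves the last assertion of the theorem.

\medskip\noindent\emph{Step 2: the upper bound for even $N$.}
Suppose first that $A>0$. If $\gamma>0$, let $\ell=0$ and take $x_*$ from (S). If $\gamma=0$, let $\ell=m$ and let $x_*$ be any maximum point of $U$. In both cases $U\ge\ell$ on $[0,x_*]$.

Fix a polynomial $P_0$ and a function $\chi\in C_c^\infty(0,A)$. Choose $a\in(0,A)$ with $\operatorname{supp}\chi\subset(0,a)$, and then $b\in(a,B)$ with $\kappa(a-\ell,b-\ell)>\gamma$. Let $P(H)$ be the approximation to $\chi$ from Lemma \ref{L3}(b), applied in the variable $s=H-\ell$ with $n=(N-2)/2$. Take a smooth $\theta$ with $\theta(0)=1$ and $\theta=0$ on $[x_*,1]$, such that $U\ge b$ on $\operatorname{supp}\theta'$. Our trial function is
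\[
p=P_0(H)+\theta(x)P(H)\in\mathcal P_N .
\]
At the nodes, uniformly in $x$,
\[
p=P_0(H)+\theta\chi(H)+O(N^{-1}e^{v^2/2}),\qquad Xp=v\theta'P(H)=O(N^{-1}e^{v^2/2-d_n}).
\]
By \eqref{nodes} and \eqref{compare}, $\e(Xp,Xp)\to0$, while $(Lp,p)$ stays bounded. So \eqref{var} yields
\[
\limsup J_N\le\int_0^\infty(1-\chi-P_0)^2\,d\beta+\int_{U(1)}^\infty P_0^2\,d\beta .
\]
If $A=0$, the choice $p=P_0(H)$ gives the same bound with $\chi=0$. Polynomials are dense in $L^2((U(1),\infty),\beta)$. Letting $P_0\to\frac12\one_{H>A}$ and $\chi\to\one_{0<H<A}$ completes \eqref{even}.

\medskip\noindent\emph{Step 3: the limit of $\Gamma$ for odd $N$.}
We claim that $j[x,\cdot]\to0$ in $L^1_{\rm loc}(U(x),A)$ for $x=0,1$. Convergence in $L^1(U(x),B)$ follows from Lemma \ref{L2}(a,b). If $A>B$, take any $a\in(B,A)$, so that $\kappa(a-m,B-m)<\gamma$. With $U(x_m)=m$, the function
\[
P(s)=\sqrt s\;j[x_m,m+s]
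\]
is a polynomial of degree at most $n=(N-1)/2$. By Lemma \ref{L2}(b),
\[
|j[x_m,H]|\le\Delta(H)\quad(H<B),\qquad |j[x_m,H]|\le\Delta(H)+|j[0,H]|\quad(H>B).
\]
Lemma \ref{L2}(a,c) therefore gives
\[
\int_0^{5n}|P|e^{-s/2}ds\le CN^2,\qquad \int_0^{B-m}|P|e^{-s/2}ds\le C\e^{-1/2}.
\]
By \eqref{compare} and Lemma \ref{L3}(a), $j[x_m,\cdot]\to0$ locally uniformly on $(m,a)$. For $H>B$, Lemma \ref{L2}(a,b) carries this over to $x=0,1$ in the $L^1$ sense, and the claim follows.

Using Lemma \ref{L2}(d) and $|j|_x\le1$ as in Step 1, we obtain $\int_{H\le A}j[x,\cdot]\,d\beta_x\to0$. The integral over all energies is $J_N$, so $\Gamma=2J_N+o(1)$.

\medskip\noindent\emph{Step 4: the lower bound for odd $N$.}
We may assume $A<\infty$. Fix a non-zero $\chi\in C_c^\infty(A,\infty)$, and choose $a>A$ with $\operatorname{supp}\chi\subset(a,\infty)$. Then $\kappa(a-m,B-m)>\gamma$. Let $P(H)$ be the approximation to $\chi(H)/\sqrt{H-m}$ from Lemma \ref{L3}(b), applied in the variable $s=H-m$ with $n=(N-3)/2$. By Markov's inequality for polynomials,
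\[
\eta:=\max_{[m,B]}\big(|P|+|P'|\big)\le CN^{-1}e^{-d_n},\qquad\text{so}\qquad \e\eta^2\to0 .
\]

The natural trial function $\sgn(v)\sqrt{H-m}\,P(H)$ is a polynomial in $v$ only where $U=m$. We correct it by a Cauchy integral. For $m\le y\le B$, let
\[
d\mu_y(s)=\frac1\pi\sqrt{\frac{s-m}{y-s}}\,\one_{m<s<y}\,ds,\qquad
P_y(H)=P(H)+\int\frac{P(H)-P(s)}{H-s}\,d\mu_y(s),
\]
and put $\alpha(y)=\int P\,d\mu_y$. The substitution $s=m+t(y-m)$ shows that $P_y(H)$ is a polynomial in $(y,H)$, of degree at most $n$ in $H$. It also shows that $|\alpha'|\le C\eta$ on $[m,B]$. For $H>y$ one has $\int(H-s)^{-1}d\mu_y(s)=\sqrt{(H-m)/(H-y)}-1$, and hence
\begin{equation}\label{Py}
P_y(H)=\sqrt{\frac{H-m}{H-y}}\,P(H)-W_y(H),\qquad W_y(H)=\int\frac{P(s)}{H-s}\,d\mu_y(s).
\end{equation}
The correction is small, since
\[
\sqrt{H-y}\;|W_y(H)|\le\frac{\eta\sqrt{B-m}}\pi\int_0^\infty\frac{\sqrt{H-y}\;dt}{\sqrt t\,(H-y+t)}=\eta\sqrt{B-m}.
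\]
Thus $q_0=vP_{U(x)}(H)$ is an odd element of $\mathcal P_N$, and at the nodes, uniformly in $x$,
\begin{equation}\label{q0}
q_0=\sgn(v)\chi(H)+O(N^{-1}e^{v^2/2}).
\end{equation}

Next, $Xq_0=U'\,(\Lambda P_y)|_{y=U(x)}$, where $\Lambda=(H-y)\partial_y-\frac12$. The operator $\Lambda$ annihilates the first term on the right of the formula for $P_y$ in \eqref{Py}. As $H\to\infty$, we have $W_y=\alpha(y)/H+O(H^{-2})$, and this expansion can be differentiated in $y$. So the polynomial $\Lambda P_y=-\Lambda W_y$ tends to $-\alpha'(y)$, and must be constant in $H$. Therefore
\[
Xq_0=-U'\alpha'(U)=O(\eta).
\]

By \eqref{green}, the flux $F(x)=e^{-U}\av{vq_0}$ satisfies $F'=O(\eta)$. Set
\[
q=q_0-2e^{U}\big(F(x)-F(0)\big)v .
\]
This function has constant flux, still satisfies \eqref{q0}, and obeys $|Xq|\le C\eta(1+v^2)$. Hence $\Phi(q)\to\int\chi\,d\beta$ and $\mathcal T(q)\to2\int\chi^2d\beta$. By \eqref{var},
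\[
\liminf J_N\ge\frac{\big(\int\chi\,d\beta\big)^2}{2\int\chi^2\,d\beta}.
\]
Letting $\chi\to\one_{H>A}$ completes \eqref{odd} and the proof. \qed

\subsection{Convergence uniformly in the Knudsen number}

\begin{theorem}\label{T3}
Let $K_N\ge1$. If $\log K_N=o(\sqrt N)$, then
\begin{equation}\label{unif}
\sup_{0<\e\le K_N}\Big|\frac{J_N(\e)}{J(\e)}-1\Big|\longrightarrow0\qquad(N\to\infty).
\end{equation}
Conversely, if \eqref{unif} holds along a sequence of odd $N$, then $\log K_N=o(\sqrt N)$ along that sequence. If $B>0$, the same is true for even $N$. Condition \textup{(S)} is not required.
\end{theorem}

\noindent\textbf{Proof.}
Let $N\to\infty$. By Lemma \ref{L4} in the Appendix and Theorem \ref{T2}, there is a constant $c_*>0$ such that
\[
\begin{aligned}
J_N(\e_N)/\e_N&\to c_* &&\text{if }\e_N\to0,\\
J_N(\e_N)&\to J(\e_0)&&\text{if }\e_N\to\e_0\in(0,\infty),\\
J_N(\e_N)&\to e^{-B}/(2\sqrt\pi)&&\text{if }\e_N\to\infty\text{ and }\log\e_N=o(\sqrt N).
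\end{aligned}
\]
Given any sequence $\e_k$, the middle line allows us to choose $N_k\ge k(1+\log^2\e_k)$ with $|J_{N_k}(\e_k)-J(\e_k)|\le\min(1,\e_k)/k$. It follows that $J$ is continuous, and that
\begin{equation}\label{Jlim}
J(\e)/\e\to c_*\quad(\e\to0),\qquad J(\e)\to e^{-B}/(2\sqrt\pi)\quad(\e\to\infty).
\end{equation}
Also $J>0$, by \eqref{var} with $q=2e^Uv$. If $\log K_N=o(\sqrt N)$, every sequence $\e_N\le K_N$ has a subsequence of one of the three types above. Along it, $J_N(\e_N)/J(\e_N)\to1$. This proves \eqref{unif}.

For the converse, suppose that $\log K_N\ge\gamma\sqrt{2N}$ along a subsequence, with $0<\gamma<\infty$, and take $\e=e^{\gamma\sqrt{2N}}$. For odd $N$, Theorem \ref{T2} and \eqref{Jlim} give $J_N/J\to e^{B-A}<1$. For even $N$ and $B>0$, they give $\liminf J_N/J\ge e^{B-A}>1$. \qed

\section{Examples}\label{S5}

\subsection{Problem I: two and three nodes}

Let $\sigma\equiv1$. For $N=2,3$, the only odd function of unit flux is $q=2e^Uv$, so $1/J_N=\mathcal T(q)$. Since $Xq=2e^UU'(v^2-\frac12)$, we find
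\begin{align*}
1/J_2&=\sqrt2\,\big(1+e^{U(1)}\big)+\frac2\e\int_0^1e^U dx,\\
1/J_3&=\sqrt6\,\big(1+e^{U(1)}\big)+\frac2\e\int_0^1e^Udx+2\e\int_0^1e^U(U')^2dx .
\end{align*}
The two formulas have the same diffusion limit. As $\e\to\infty$, the first forgets the interior of the potential and the second diverges, in agreement with Theorem \ref{T1}.

\subsection{Problem II: a barrier and a well}

\noindent\textbf{Forward problem.}
Let $U\geq0$ be a barrier of height $B$ with $U(1)=0$. By \eqref{kappa}, $\kappa(a,b)\sim\pi|a-b|/(2\sqrt b)$ as $a\to b$. For small $\gamma$ this gives
\[
A=B-(-1)^N\,\frac2\pi\sqrt B\;\gamma+o(\gamma).
\]
For even $N$ the barrier has disappeared completely once $N\le(\log\e)^2/(8B)$, in the limit of Theorem \ref{T2}. The current is then too large by the factor $e^B$. Neither the kernel $\sigma$ nor the width of the barrier enters these laws.

The potential $\phi=\exp(-50e\,(x-\frac14)^2)$ of \cite{LWZZ} is a well, with $B=0$ and $m\approx-2$ after reflection. Even $N$ then give the correct limiting conductance for every $\gamma$. Odd $N$ replace the well by a barrier of height $A>0$, where $\kappa(A-m,-m)=\gamma$, as soon as $\gamma>0$.

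\medskip\noindent\textbf{Inverse problem.}
Fix $\e$, and suppose that a constant scattering coefficient $\sigma$ is to be inferred from a measured conductance $e^{-A}/(2\sqrt\pi)$ with $B<A<\infty$. By \eqref{Jlim}, every sufficiently large $\sigma$ produces a value of this form, and the exact model cannot fit a given such value with $\sigma$ arbitrarily close to zero.

The discrete model depends only on $\e/\sigma$, and does so continuously. Apply Theorem \ref{T2} with $\gamma$ slightly below and slightly above $\kappa(A-m,B-m)$. The intermediate value theorem then gives, for all large odd $N$, a coefficient
\[
\hat\sigma_N=\exp\Big(-\big(\kappa(A-m,B-m)+o(1)\big)\sqrt{2N}\Big)
\]
that fits the measurement exactly. This spurious, almost collisionless solution persists under refinement of the velocity grid.

\section{Conclusions and future work}

In this paper, we have shown that the Hermite method does not preserve the ballistic limit. Its error is a shift of the barrier, whose sign is fixed by the parity of $N$ and whose size is given by \eqref{kappa}. The cost of removing it is modest, since $N\gg\log^2\e$ nodes suffice. These results do not conflict with the experiments of \cite{LWZZ}, which are time dependent and have $\e\le1$.

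Theorems \ref{T2} and \ref{T3} are asymptotic, and we have not obtained rates. For even $N$ and $\gamma>0$, when (S) fails, we have determined only a lower bound for the limiting current. It would also be interesting to find the effective barrier for the Boltzmann--Poisson system, where the misplaced particles act back on the potential.

\section*{Appendix}

\subsection*{Quadrature bounds}

We verify \eqref{nodes}. The nodes are the eigenvalues of a Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{k/2}$, $k<N$. Hence $v_i^2\le2N$. The two lowest coefficients of the Hermite polynomial show that $\sum_{v_i>0}v_i^{-2}$ equals $N$ for even $N$ and $(N-1)/3$ for odd $N$. This gives the lower bound. By the Gauss remainder formula, $\av{v^{2k}}\le\int v^{2k}M\,dv$ for all $k$. Therefore
\[
\av{e^{v^2}}\le e^2\av{e^{(1-1/N)v^2}}\le e^2\int e^{(1-1/N)v^2}M\,dv=e^2\sqrt N .
\]

\subsection*{Bounded Knudsen numbers}

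The following lemma is of a familiar kind (compare \cite{SZ,RSZ}). We include a proof for the boundary conditions used here.

\begin{lemma}\label{L4}
Problem \eqref{exact} has a unique solution in $L^2(M\,dx\,dv)$ with traces in $L^2(|v|M\,dv)$. Let $N\to\infty$ and $\e_N\to\e_0<\infty$. If $\e_0>0$, then $J_N(\e_N)\to J(\e_0)$. If $\e_0=0$, then $J_N(\e_N)/\e_N\to D/Z$, where $D=\int v\,(\mathcal L^{-1}v)M\,dv$ and $Z=\int_0^1e^Udx$.
\end{lemma}

\noindent\textbf{Proof.}
Suppose that $u$ and $Xu$ lie in $L^2(M\,dx\,dv)$ and that the traces of $u$ lie in $L^2(|v|M\,dv)$. Then Green's formula
\[
2\iint u\,Xu\,e^{-H}\,dv\,dx=\Big[\int vu^2e^{-H}dv\Big]_0^1
\]
holds \cite{Ba,BP}. Uniqueness follows as in \eqref{hom}. For a fixed polynomial $g$, we have $Lg\to\mathcal Lg$ locally uniformly, with a uniform polynomial bound. In particular, $\av{(Lg-\mathcal Lg)^2}\to0$.

Let $\e_0>0$, and let $u$ solve \eqref{scheme}. By \eqref{energy} and \eqref{bc}, the norms $|u|_0$ and $|u|_1$ are bounded, and so is $u-\av u$ in the norm of $(\cdot,\cdot)$. Multiplying the equation by $v$ gives
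\[
\partial_x\av{v^2u}=U'\av{(v^2-\tfrac12)u}-\e_N^{-1}\av{vLu}.
\]
The right side depends only on $u-\av u$, and $|\av{v^2u}|\le C|u|_0$ at $x=0$. So $\av{v^2u}$ is bounded, and therefore $(u,u)$ is bounded.

Along a subsequence, the measures $\sum_iw_iu(x,v_i)\delta_{v_i}\,dx$ converge weakly to $\bar uM\,dx\,dv$ with $\bar u\in L^2(M\,dx\,dv)$. The boundary measures $\sum_iw_i|v_i|u(x,v_i)\delta_{v_i}$ converge likewise, to limits with densities in $L^2(|v|M\,dv)$ that have the prescribed inflow values. We can thus pass to the limit in the identity
\[
(u,\ \e_N^{-1}Lq-Xq)+\big[e^{-U}\av{vuq}\big]_0^1=0
\]
for each fixed $q$ that is polynomial in $v$. By Hermite expansion, the limiting identity extends to $q\in C_c^\infty([0,1]\times\mathbb R)$. Hence $\bar u$ solves \eqref{exact}, and its traces are the boundary limits. This proves existence and, by uniqueness, $J_N(\e_N)\to J(\e_0)$.

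Let $\e_0=0$. The choice $p=Z^{-1}\int_x^1e^U$ in \eqref{var} gives $J_N/\e_N\le\av{vL^{-1}v}/Z$. For a fixed odd polynomial $g\neq0$,
\[
\av{vL^{-1}v}\le2\av{vg}-\av{gLg}+\sigma_0^{-1}\av{(v-Lg)^2}.
\]
The choice $q=e^Ug$ gives $J_N/\e_N\ge\av{vg}^2/\big(Z\av{gLg}+O(\e_N)\big)$. Let $N\to\infty$, and then let $g\to\mathcal L^{-1}v$ in $L^2(M\,dv)$. Both bounds tend to $D/Z$. \qed

\end{document}
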